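# Effective Width Measured on the Data: Three Resolution Phases for Parity Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** How simple can a hidden layer look on the data while its gradients still reveal an unknown target? Singh, De Llanza and Buckley bound the effective width needed to discover a $k$-sparse parity in $D$ dimensions, measuring width in a variation norm at a fine resolution. We measure it in $L_2$ of the input distribution and let the resolution $\delta$ vary. For tanh networks with gradient tolerance $\tau$, in a regime where $k\to\infty$ and $D$ is large, we determine the leading exponent of the critical width. There are three phases. Width one suffices above $\delta\approx\sqrt\tau$. The critical width is $D^{(1/2+o(1))k}$ throughout the range from $\tau^2$ to $\sqrt\tau$, and it is $D^{(1+o(1))k}$ below $\tau^2$. In particular, when activities and gradients are resolved equally well, the square root of the number of targets is necessary and sufficient to leading exponential order. The lower bounds come from a new Fourier inequality for a single neuron with real weights of either sign. The middle upper bound comes from neurons that are close to polynomials of degree about $k/2$, although their derivatives correlate with a parity of degree $k-1$.

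## 1 Introduction

A hidden layer predicts through its activities and learns through their derivatives. Singh, De Llanza and Buckley [1] connect these roles. They show that a layer of small effective width has gradient features of small effective width, so it cannot detect many orthogonal targets. For sparse parity they obtain a critical unsigned width of $\widetilde\Theta_k(D^{k-1}\tau^2)$.

Their argument makes two choices. It measures approximation in a variation norm, which permits differentiation with respect to the input. It also uses a resolution of order $\tau^2/\sqrt D$, far finer than the gradient noise. An observer who records activities on Boolean inputs has no input derivatives, and may discard small directions at a much coarser threshold. What effective width must this observer find in a layer that can learn?

We show that the answer depends on the threshold through two sharp transitions, with a square-root law between them.

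### 1.1 Modelling Approach

We use the oracle model of [1]. Inputs are uniform on $\{\pm1\}^D$ and the target is $\chi_S(x)=\prod_{i\in S}x_i$ with $|S|=k$. The activities are
$$z_p=\sigma(h_p),\qquad h_p(x)=w_p\cdot x+b_p,\qquad \sigma=\tanh .$$
In each round the learner receives every $\mathbb E[x_i\sigma'(h_p)\chi_S]$, each with adversarial error at most $\tau$. A *zero-respecting* learner leaves the layer unchanged when all responses are zero.

Let $R_{\rm crit}(\delta)$ be the least $L_2$ effective width, at resolution $\delta$, of an initial layer from which such a learner always identifies $S$. The number of neurons is unrestricted. Initial weights and biases may be as large as a fixed power of $1/\tau$. We write $L=\log(1/\tau)$.

### 1.2 Summary of Results

**Three phases.** Let $k\to\infty$ with $\log k\ll L\ll\log D$ and $L\le k^{1/25}$. One example is $\tau=k^{-\log k}$ and $D\ge k^{\log^2k}$. Then (Theorem 5)
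$$\boxed{R_{\rm crit}(\tau^\beta)\ \begin{cases}\le 1,&0<\beta<1/2,\\ =D^{(1/2+o(1))k},&1/2<\beta<2,\\ =D^{(1+o(1))k},&\beta>2.\end{cases}}$$
Both transitions are located to within factors polynomial in $k$.

**A transfer for one neuron.** Suppose the derivative of a neuron has correlation $\tau$ with a parity $\chi_T$ of degree about $k$. Up to logarithmic factors, its activity has a component of norm at least $\sqrt\tau$ on characters containing about half of $T$ or more. It also has a component of norm at least $\tau^2$ on characters very close to $T$ (Theorem 2). Our constructions show that both powers of $\tau$, and the fraction one half, are optimal.

### 1.3 Statistical Interpretation of the Resolution

Under the fresh-sample interpretation $\tau^2\asymp1/N$ used in [1], the transitions occur at $\delta\approx N^{-1/4}$ and $\delta\approx N^{-1}$. The sampling-noise scale $N^{-1/2}$ lies in the square-root phase.

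The resolution $1/(N\sqrt D)$ of [1] lies in the finest phase. At that resolution, their leading exponent therefore survives the passage to the weaker $L_2$ norm. The quadratic dependence of the resolution on $\tau$ is necessary for this conclusion.

### 1.4 Related Work

**Gradient-based learning of parities.** Statistical-query lower bounds originate in [2, 3]. Barak et al. [4] identified the Fourier gap that lets gradients find a sparse parity, and Edelman et al. [5] traded neuron count against data and time. The closest work is [1]. Its exponents are more precise for fixed $k$, but its norm dominates $L_2$, so its lower bounds do not apply to our width. Bounds for fixed feature maps, such as [6], assume that the activities can approximate the targets. In our constructions every activity is orthogonal to every target.

**Spectra of threshold neurons.** Gotsman and Linial [7] bound the low-degree Fourier weight of threshold functions. Diakonikolas et al. [8] show that very noise-stable halfspaces are close to juntas. Shoshani and Shamir [9] show that Gaussian weights give exponentially small parity correlations. These results do not locate the spectrum of a neuron from one coefficient of its derivative.

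**Analytic tools.** We use subadditivity of trigonometric sums in the manner of Halász [10]. Weights with small exponential sums also appear in Sherstov's hard halfspaces [11], there for lower bounds. The Zak transforms of totally positive functions have a single zero, at half the sampling frequency [12, 13]. This phenomenon suggested the cancellation in our middle construction and the obstruction to improving it, although we use no theorem from that literature.

## 2 Main Results

**Definition 1 (Effective width on the data).** For an activity set $\mathcal Z$, let $R(\mathcal Z,\delta)$ be the least dimension of a subspace of $L_2(\{\pm1\}^D)$ that lies within distance $\delta$ of every $z\in\mathcal Z$.

Fix $B\ge1$. Constants $c,C,L_0>0$ depend only on $B$, and $c,C$ may change between occurrences.

**Assumption 1 (Bounded parameters).** Initial weights and biases have magnitude at most $\tau^{-B}$.

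**Assumption 2 (Precision range).** $D\ge 2k$, $\tau\le k^{-2}$ and $L_0\le L\le k^{1/25}$, where $L_0$ is sufficiently large.

Theorems 2–4 hold under these assumptions. We write $\hat f(A)=\mathbb E[f\chi_A]$.

### 2.1 A Forward–Backward Spectral Transfer

**Theorem 2 (Spectral transfer).** Let $z=\sigma(h)$ be a neuron with $|\mathbb E[\sigma'(h)\chi_T]|\ge\tau$, where $|T|\in\{k-1,k+1\}$. Then
$$\text{(i)}\quad\sum_{\substack{|A\cap T|\ge k/2-L^{11}\sqrt k\\ |A|\le\tau^{-2B-3}}}\hat z(A)^2\ \ge\ \frac{\tau}{L^{6}},\qquad\qquad \text{(ii)}\quad\sum_{|A\triangle T|\le L^{21}}\hat z(A)^2\ \ge\ \frac{\tau^4}{L^{18}}.$$

The proof selects a frequency $\Omega$ at which $e^{i\Omega h}\chi_T$ has low approximate degree. Frequencies near $\Omega/2$ supply the component in (i). At $\Omega$ itself the correlation with the activity can vanish, but its value and its slope in the frequency cannot both be small. This gives (ii).

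### 2.2 Critical Initial Effective Width

Each character can appear in these sums for only a small fraction of the targets. A trace argument converts this into a dimension bound.

**Theorem 3 (Lower bounds).** Put $r=\lceil k/2-L^{11}\sqrt k\,\rceil-1$.

(i) If $\delta\le\sqrt\tau/(2L^3)$, then
$$R_{\rm crit}(\delta)\ge\frac{\tau}{8L^6}\left(\frac{D\tau^{2B+3}}{k}\right)^{r}.$$

(ii) If $\delta\le\tau^2/(2L^9)$, then
$$R_{\rm crit}(\delta)\ge\frac{\tau^4}{8L^{18}}\binom Dk(D+1)^{-L^{21}-1}.$$

### 2.3 Sparse Parity Upper Bounds

**Theorem 4 (One-round constructions).** There are two layers $\mathcal Z_1,\mathcal Z_2$, each with $\binom D{k-1}$ neurons and nonnegative weights, that identify every $k$-sparse parity in one round and satisfy
$$R\big(\mathcal Z_1,\,15k^{1/4}\sqrt\tau\big)\le1,\qquad R\big(\mathcal Z_2,\,Ck^{3/2}\tau^2\big)\le(D+1)^{k/2+C\sqrt{kL}}.$$

Each neuron of $\mathcal Z_1$ is saturated outside a small subcube. The neurons of $\mathcal Z_2$ have random odd weights and even integer preactivations. Their frequencies produce degree at most about $k/2$, except near odd multiples of $\pi/2$. At those frequencies the sine vanishes on the even integers while the cosine alternates in sign. Since $\sigma$ is built from sines and $\sigma'$ from cosines, only the derivative retains the parity.

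### 2.4 Phase Diagram

**Theorem 5 (Three phases).** Let $k\to\infty$ with $\log k=o(L)$, $L=o(\log D)$ and $L\le k^{1/25}$. Under Assumption 1, for fixed $\beta$:

- if $0<\beta<1/2$, then eventually $R_{\rm crit}(\tau^\beta)\le1$;
- if $1/2<\beta<2$, then $R_{\rm crit}(\tau^\beta)=D^{(1/2+o(1))k}$;
- if $\beta>2$, then $R_{\rm crit}(\tau^\beta)=D^{(1+o(1))k}$.

*Proof.* Assumption 2 eventually holds. Both $k$ and $L$ are $\tau^{-o(1)}$, and both $k$ and $1/\tau$ are $D^{o(1)}$. The terms $L^{11}\sqrt k$, $L^{21}$ and $\sqrt{kL}$ are $o(k)$. Apply Theorems 3 and 4, using monotonicity in $\delta$ and $\binom Dk\ge(D/k)^k$. In the last phase, the upper bound is the neuron count. ∎

**Remark 6 (Small degree).** Lower-order terms in the exponent matter even at $\delta=0$. On the cube,
$$\tanh(x_i+x_j)=\tfrac12\tanh(2)\,(x_i+x_j),$$
whereas $\sigma'(x_i+x_j)$ has coefficient $-\tfrac12\tanh^2(2)<-0.46$ on $x_ix_j$. By Lemma 13, these neurons identify every $3$-sparse parity at $\tau=1/5$ while spanning only $D$ dimensions.

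This order is optimal. If the activities span $R$ dimensions, then $\sigma'=1-\sigma^2$ places all queries in $D(R^2+1)$ dimensions. Bessel's inequality then gives $D(R^2+1)\ge\tau^2(\binom D3-1)$. The example also shows that the quadratic bound of [1] for $k=3$ must be read as a statement about functions on $\mathbb R^D$, rather than their restrictions to the cube.

## 3 Discussion

At $\delta=\tau$, the layer $\mathcal Z_2$ appears to have about $D^{k/2}$ directions, although its gradients distinguish about $D^k$ orthogonal targets. In the regime of Theorem 5, no layer improves this leading exponent. Every successful layer displays about $D^k$ directions once the resolution passes $\tau^2$.

### 3.1 Limitations and Future Directions

**Parameter range.** We determine leading exponents for large $k$ and have not optimised the powers of $L$. The exact exponent for each fixed $k$, and the high-precision regime $\tau=D^{-\Theta(k)}$, remain open.

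**Model specificity.** The proofs use the Fourier transform of tanh and the first-layer oracle of [1]. The upper bounds use designed initialisations, and make no claim about the layers reached by ordinary training.

### 3.2 Conclusion

Effective width measured on the data does constrain discovery, provided the resolution is finer than about $\sqrt\tau$. It certifies the square root of the number of targets until the resolution reaches about $\tau^2$, and the full number beyond that, to leading exponential order.

## References

[1] R. Singh, M. De Llanza, C. L. Buckley. Representation complexity along learning trajectories: trading width for precision and time. arXiv:2610.39027, 2026.

[2] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

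[4] B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. arXiv:2207.08799.

[5] B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800.

[6] A. Daniely, E. Malach. Learning parities with neural networks. arXiv:2002.07400.

[7] C. Gotsman, N. Linial. Spectral properties of threshold functions. *Combinatorica* 14, 1994.

[8] I. Diakonikolas, R. Jaiswal, R. Servedio, L.-Y. Tan, A. Wan. On the distribution of the Fourier spectrum of halfspaces. arXiv:1202.6680.

[9] I. Shoshani, O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[11] A. Sherstov. The hardest halfspace. arXiv:1902.01765.

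[12] T. Kloos, J. Stöckler. Zak transforms and Gabor frames of totally positive functions and exponential B-splines. arXiv:1311.7359.

[13] T. Kloos. Zeros of the Zak transform of totally positive functions. arXiv:1411.1539.

## Appendix A. Preliminaries

Unmarked norms are Euclidean or $L_2$ norms. The *weight* of $f$ on a family of sets is the sum of $|\hat f(A)|^2$ over that family. The noise operator is defined by $N_\rho\chi_A=\rho^{|A|}\chi_A$. For $0\le\rho\le1$ it is self-adjoint and preserves positivity.

Put $s(\omega)=1/\sinh(\pi\omega/2)$ and $s_1=-s'$. We use the classical integrals
$$\sigma(t)=\int_0^\infty s(\omega)\sin(\omega t)\,d\omega,\qquad \sigma'(t)=\int_0^\infty\omega s(\omega)\cos(\omega t)\,d\omega.\tag{1}$$
The following elementary facts hold on $(0,\infty)$:

- $\omega s(\omega)$ and $\omega s_1(\omega)$ are positive and decreasing, so in particular $s(\omega)\le\omega s_1(\omega)$;
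- $\omega s(\omega)\ge\frac2\pi e^{-\pi\omega/2}$;
- the logarithmic derivatives of $s$ and $s_1$ are $O(1+1/\omega)$.

For $h=w\cdot x+b$, write
$$e_\omega=e^{i\omega h}=e^{i\omega b}\prod_j\big(\cos\omega w_j+ix_j\sin\omega w_j\big),\qquad d(\omega)^2=\sum_j\sin^2(\omega w_j).\tag{2}$$
Thus $|\hat e_\omega(A)|^2$ is the law of a random set that contains each $j$ independently with probability $\sin^2(\omega w_j)$.

## Appendix B. Spectral Transfer

Fix $h$ and $T$ as in Theorem 2. A quantity is *negligible* if it is $O(e^{-cL^2})$, and hence smaller than every fixed power of $\tau$. Every $o(1)$ is taken as $L\to\infty$, uniformly in $h,T,k,D$.

The function $\sigma'$ has integral $2$ and total variation $2$. The Berry–Esseen theorem therefore gives $\tau\le\mathbb E\sigma'(h)\le(1+2\|w\|_\infty)/\|w\|$. Consequently
$$\|w\|\le3\tau^{-B-1},\qquad \mathbb E|h|\le4\tau^{-B-1}.\tag{3}$$

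### B.1 A Stable Frequency

Define
$$d_*(\omega)^2=\sum_{j\in T}\cos^2(\omega w_j)+\sum_{j\notin T}\sin^2(\omega w_j).$$
Both $d$ and $d_*$ are even, and $|\hat e_\omega(T)|\le e^{-d_*(\omega)^2/2}$ by (2). From $|\sin(a+b)|\le|\sin a|+|\sin b|$ we obtain
$$d(\xi+\xi')\le d(\xi)+d(\xi'),\qquad d_*(\omega+\xi)\le d_*(\omega)+d(\xi).$$
Set $\epsilon=L^{-4}$.

**Lemma 7.** There is $\Omega\in[1/\|w\|,2L]$ such that $d_*(\Omega)\le L^{10}$, $d_*>L^4$ on $(-\Omega,\Omega)$, and
$$d(\xi)\le L^4\quad\Longrightarrow\quad|\xi|\le\epsilon\Omega\ \text{ or }\ |\xi|\ge(2-\epsilon)\Omega.\tag{4}$$

*Proof.* Let $\omega_n$ be the least $\omega\ge0$ with $d_*(\omega)\le nL^4$. If $d_*>L^4$ throughout $[0,2L]$, then (1) gives $\tau\le e^{-L^8/2}+O(Le^{-\pi L})$, which is false. So $\omega_1$ exists and is at most $2L$.

For $n\le L^6$ we have $\sqrt{|T|}=d_*(0)\le L^{10}+\omega_n\|w\|$, and hence $\omega_n\ge1/\|w\|$. If every step in this range had $\omega_{n+1}<(1-\epsilon)\omega_n$, the last term would be negligible, contrary to (3). Choose $\Omega=\omega_n$ with $\omega_{n+1}\ge(1-\epsilon)\omega_n$.

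If $\xi\ge0$ and $d(\xi)\le L^4$, then $d_*(\Omega-\xi)\le(n+1)L^4$. Hence $|\Omega-\xi|\ge(1-\epsilon)\Omega$, which is (4). ∎

Put
$$\eta=L^{-5},\qquad K(\xi)=e^{-\eta d(\xi)^2/2},\qquad\Lambda=\{\xi:d(\xi)^2\le L^7\},\qquad\Omega'=(2-\epsilon)\Omega.$$
The function $K$ is negligible off $\Lambda$. The difference of any two points of $\Lambda$ satisfies the hypothesis of (4). Thus $\Lambda$ splits into compact clusters of diameter at most $\epsilon\Omega$, separated by at least $\Omega'$.

Let $\Lambda_0$ be the cluster containing $0$. List the positive clusters in order as $\Lambda_1,\Lambda_2,\dots$, and choose $\xi_n\in\Lambda_n$. The negative clusters are their reflections. Set $v=\int_{\Lambda_0}K$. Since $\Lambda_0$ contains $[-1/\|w\|,1/\|w\|]$,
$$1/\|w\|\le v\le\epsilon\Omega,\qquad\int_{-\Omega}^{\Omega}K=(1+o(1))v.\tag{5}$$

**Lemma 8.** Uniformly in $n$, $\int_{\Lambda_n}K\le(1+o(1))v$.

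*Proof.* The product $K(\xi)=\prod_j\exp(-\frac\eta4(1-\cos2\xi w_j))$ is the characteristic function of a compound Poisson variable $X$. The triangle $\Delta(\xi)=(1-|\xi|/\Omega)_+$ has a nonnegative Fourier transform $\tilde\Delta$. Hence
$$(1-\epsilon)\int_{\Lambda_n}K\le\int K(\xi)\Delta(\xi-\xi_n)\,d\xi=\mathbb E\big[e^{i\xi_nX}\tilde\Delta(X)\big]\le\mathbb E\tilde\Delta(X)=\int K\Delta .$$
Now apply (5). ∎

### B.2 A Window Around the Threshold

Define
$$\phi=\mathbf 1\{|h|\le L^2\},\qquad\mu=\mathbb E\phi,\qquad\rho=\sqrt{1-\eta},\qquad u=N_\rho\phi,\qquad U=L^3v/\Omega.$$
Then $0\le u\le1$ and $\mathbb Eu=\mu$.

**Lemma 9.** $\mu\ge c\,\tau e^{\pi\Omega/2}/L$.

*Proof.* If $\Omega\le2$, use $\tau\le\mathbb E\sigma'(h)\le\mu+4e^{-2L^2}$. Otherwise let
$$\kappa(t)=\frac{\sin((\Omega-1)t)}{\pi t}\,e^{-t^2/(2L^2)}.$$
Its Fourier transform at $\omega$ is $\Pr(|\omega+Z/L|\le\Omega-1)$, where $Z$ is standard Gaussian. This is negligible for $|\omega|\ge\Omega$ and negligibly far from $1$ for $|\omega|\le\Omega-2$.

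By (1) and Lemma 7, $\mathbb E[(\sigma'*\kappa)(h)\chi_T]$ is negligible. The remainder $g=\sigma'-\sigma'*\kappa$ satisfies
$$\|g\|_\infty\le\int_{\Omega-2}^\infty\omega s(\omega)\,d\omega+\text{negligible}\le CLe^{-\pi\Omega/2}.$$
Both $\sigma'$ and $\kappa$ are negligible outside $[-L^2/2,L^2/2]$ and have $L_1$ norm $O(L^2)$. So $g$ is negligible outside $[-L^2,L^2]$. It follows that $\tau\le CLe^{-\pi\Omega/2}\mu+\text{negligible}$. ∎

**Lemma 10.** Let $m(\xi)=\mathbb E[u\cos\xi h]$. Then:

(a) $|\mathbb E[ue_\xi]|\le\mu K(\xi)$ for all $\xi$;

(b) $m(\xi)=(1-o(1))\mu K(\xi)$ uniformly on $\Lambda_0$;

(c) $\mu\le\|u\|_\infty\le CU$.

*Proof.* For $x=\pm1$,
$$\cos\theta+i\rho x\sin\theta=e^{i\theta x}\big(1-i(1-\rho)x e^{-i\theta x}\sin\theta\big).$$
The last factor has modulus $(1-\eta\sin^2\theta)^{1/2}$. Its two values are conjugate, so its argument is $\alpha x$, where $|\alpha|\le2\eta|\sin\theta|$. Multiplying over coordinates gives
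$$N_\rho e_\xi=a(\xi)e^{i\xi h+iY},\qquad K(\xi)e^{-\eta^2d(\xi)^2}\le a(\xi)\le K(\xi),$$
where $Y=\sum_j\alpha_jx_j$ and $\sum_j\alpha_j^2\le4\eta^2d(\xi)^2$. Self-adjointness of $N_\rho$ gives (a).

On $\Lambda_0$ we have $\eta^2d(\xi)^2\le L^{-3}$. By Hoeffding's inequality, $|Y|\le L^{-1/2}$ outside an event of negligible probability. That probability is $o(\mu)$ by Lemma 9. On the support of $\phi$ we also have $|\xi h|\le\epsilon\Omega L^2\le2/L$. This gives (b).

For (c), put $a_0=\Omega/(2L^3)\le L^{-2}$. The function
$$F(t)=a_0^{-1}\int(1-|\xi|/a_0)_+\,e^{i\xi t}\,d\xi$$
is nonnegative, and is at least $1/2$ on $[-L^2,L^2]$. Hence $u\le2N_\rho(F(h))\le2a_0^{-1}\int_{-a_0}^{a_0}K\le CU$. ∎

### B.3 Correlations with Windowed Waves

Define $\Gamma(\omega)=\mathbb E[z\,u\sin\omega h]$ and $\zeta=\max\Lambda_0$. Note that $v/2\le\zeta\le\epsilon\Omega$.

**Lemma 11.**

(a) $\Gamma(\omega)\ge\frac14\mu v\,s(\omega)$ for all $\omega\in[0.4\Omega,0.6\Omega]$.

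(b) $|\Gamma(\omega)|\ge c\,\mu v^2s(\Omega)/\Omega$ for some $\omega\in\{\Omega,\Omega-\zeta\}$.

*Proof.* Let $0.4\Omega\le\omega\le\Omega$. By (1),
$$2\Gamma(\omega)=\int_0^\infty s(t)\,[m(t-\omega)-m(t+\omega)]\,dt.$$
The bracket has magnitude at most $2t\,\mathbb E|h|$, so the range $t\le e^{-L^2}$ is negligible. On the remaining range $\int s=O(L^2)$. By Lemma 10(a), arguments of $m$ outside $\Lambda$ therefore contribute negligibly. Since $m$ is even and $\omega$ is at distance at least $\Omega/4$ from $\Lambda$,
$$2\Gamma(\omega)=\int_{\Lambda_0}s(\omega+\xi)m(\xi)\,d\xi-\sum_{n\ge1}\int_{\Lambda_n}J_\omega(\xi)m(\xi)\,d\xi+\text{negligible},\tag{6}$$
where
$$J_\omega(\xi)=s(\xi-\omega)-s(\xi+\omega)=\int_{\xi-\omega}^{\xi+\omega}s_1.$$
The quantities $\mu,v,\zeta,s(\Omega),s_1(\Omega)$ are all at least $\tau^{O(1)}$. The negligible term thus has no effect on the estimates below.

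Put $M_n=(\mu v)^{-1}\int_{\Lambda_n}m$, with $M_1=0$ if there is no positive cluster. Lemmas 8 and 10 give
$$M_0=1-o(1),\qquad\int_{\Lambda_n}|m|\le(1+o(1))\mu v.$$
Shifting an argument of size at least $\Omega/4$ by $O(\epsilon\Omega)$ changes $s$ and $s_1$ by a factor $1+o(1)$. Each kernel is therefore constant on each cluster up to such a factor.

Because $s_1$ decreases,
$$J_\omega(\xi_n)\le\frac{2\Omega}{\Omega'}\int_{\xi_n-\omega}^{\xi_n-\omega+\Omega'}s_1.$$
These intervals have disjoint interiors, and $\xi_n\ge n\Omega'$. Hence
$$\sum_{n\ge j}J_\omega(\xi_n)\le(1+o(1))\,s(2j\Omega-\omega)\qquad(j=1,2).\tag{7}$$

For (a), we have $s(2\Omega-\omega)\le\frac37s(\omega)$. Equations (6) and (7) give $2\Gamma(\omega)\ge(\frac47-o(1))\mu v\,s(\omega)$.

For (b), suppose first that $M_1\le0$. Then
$$\frac{2\Gamma(\Omega)}{\mu v}\ge s(\Omega)-s(3\Omega)-o(s(\Omega))\ge\big(\tfrac23-o(1)\big)s(\Omega).$$
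This suffices because $v\le\Omega$.

Suppose instead that $M_1>0$. Subtract (6) at $\Omega$ from (6) at $\Omega-\zeta$, and apply the mean value theorem to the kernels. Discarding the positive contribution of $M_1$ gives
$$\frac{2(\Gamma(\Omega-\zeta)-\Gamma(\Omega))}{\zeta\mu v}\ge(1-o(1))s_1(\Omega)-(1+o(1))\sum_{n\ge2}\big[s_1(\xi_n-\Omega)+s_1(\xi_n+\Omega)\big].$$
Bound the terms with $n\ge3$ by an integral. The whole sum is then at most
$$(1+o(1))\sum_{j\in\{3,5\}}\left[s_1(j\Omega)+\frac{s(j\Omega)}{2\Omega}\right]\le(1+o(1))\,\frac32\left(\frac13+\frac15\right)s_1(\Omega)=\big(\tfrac45+o(1)\big)s_1(\Omega).$$
Therefore $\Gamma(\Omega-\zeta)-\Gamma(\Omega)\ge c\,\zeta\mu v\,s_1(\Omega)\ge c\,\mu v^2s(\Omega)/\Omega$, which proves (b). ∎

### B.4 Spectra of Windowed Waves

**Lemma 12.** Let $\theta\in\mathbb R^D$, $\psi=ue^{i\theta\cdot x}$ and $q_E=\sum_{j\in E}\sin^2\theta_j$. Then $\psi$ has negligible weight on each of the families
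$$\{A:|A|>3q_{[D]}+3L^7\},\qquad\{A:|A\cap T|<q_T-L^4\sqrt k\}.$$

*Proof.* We first show that, for $E\subseteq[D]$ and $|t|\le\eta/2$,
$$\sum_A|\hat\psi(A)|^2(1+t)^{|A\cap E|}\le\exp\big((t+2t^2/\eta)q_E\big).\tag{8}$$
The map from $\hat\phi$ to $\big((1+t)^{|A\cap E|/2}\hat\psi(A)\big)_A$ is a tensor product of $2\times2$ matrices. The factors outside $E$ are contractions. A factor in $E$ sends a unit vector $(a,b)$ to
$$\Big(a\cos\theta_j+i\rho b\sin\theta_j,\ \ \sqrt{1+t}\,(ia\sin\theta_j+\rho b\cos\theta_j)\Big).$$
The squared norm of this vector is
$$\begin{aligned}1-\eta|b|^2+t\,|ia\sin\theta_j+\rho b\cos\theta_j|^2&\le1+t\sin^2\theta_j-\tfrac\eta2|b|^2+2|t\,b\sin\theta_j|\\&\le1+(t+2t^2/\eta)\sin^2\theta_j.\end{aligned}$$
Since $\|\phi\|\le1$, this proves (8).

Take $E=[D]$ and $t=\eta/2$. As $\log(1+\eta/2)\ge\eta/3$, Markov's inequality bounds the first weight by $e^{-L^2}$.

Next take $E=T$ and $t=-\gamma$, where $\gamma=L^{-2}k^{-1/2}$. Using $(1-\gamma)^{-1}\le e^{\gamma+\gamma^2}$, the second weight is at most
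$$\exp\big(-\gamma L^4\sqrt k+3\gamma^2q_T/\eta\big)\le e^{-L^2+6L}.\qquad∎$$

### B.5 Proof of Theorem 2

**Part (i).** Let $I$ be the interval with centre $\Omega/2$ and radius $\Omega/(10L)$. Put $Q(\omega)=\sum_{j\in T}\sin^2(\omega w_j)$. The identity $\sin^2a+\sin^2b=1-\cos(a+b)\cos(a-b)$ and Cauchy–Schwarz give
$$Q(\omega)+Q(\Omega-\omega)\ge|T|-\sqrt{|T|}\,d_*(\Omega).$$
Hence $Q\ge\frac12(|T|-L^{10}\sqrt{|T|})$ on a set $G\subseteq I$ of measure $|G|\ge\Omega/(10L)$. Define
$$\Psi=u\int_G\sin(\omega h)\,d\omega.$$
For $\omega\in G$, (3) gives $3d(\omega)^2+3L^7\le\tau^{-2B-3}$. By Lemma 12, $\Psi$ has negligible weight outside the family in (i).

Lemma 11(a) gives $\langle z,\Psi\rangle\ge c|G|\mu v\,s(\Omega/2)$. Lemma 10 and (5) give
$$\|\Psi\|^2\le\|u\|_\infty\iint_{G\times G}\big|\mathbb E[ue_{\omega-\omega'}]\big|\,d\omega\,d\omega'\le CU|G|\mu v.$$
By Cauchy–Schwarz and Lemma 9, the weight of $z$ on the family is at least
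$$\frac{c|G|\mu v\,s(\Omega/2)^2}{U}\ge\frac{c\mu\,(\Omega s(\Omega/2))^2}{L^4}\ge\frac{c\mu e^{-\pi\Omega/2}}{L^4}\ge\frac{c\tau}{L^5}\ge\frac\tau{L^6}.$$

**Part (ii).** Take $\omega$ from Lemma 11(b) and put $\Psi=u\sin\omega h$. Since $\zeta\in\Lambda$, we have $d_*(\omega)\le2L^{10}$.

Up to a constant of modulus one, $\chi_Te_\omega=e^{i\theta\cdot x}$ with $\theta_j=\omega w_j+\frac\pi2\mathbf 1\{j\in T\}$. For this $\theta$ we have $q_{[D]}=d_*(\omega)^2$. By Lemma 12, $\Psi$ has negligible weight on sets with $|A\triangle T|>L^{21}$.

Also $\|\Psi\|^2\le\mu\|u\|_\infty\le C\mu U$. The square root of the weight in (ii) is therefore at least
$$\frac{c\mu v^2s(\Omega)}{\Omega\sqrt{\mu U}}=\frac{c\,\mu^{1/2}U^{3/2}\,\Omega s(\Omega)}{L^6}\ge\frac{c\mu^2e^{-\pi\Omega/2}}{L^6}\ge\frac{c\tau^2}{L^8}\ge\frac{\tau^2}{L^9}.$$
Here we used $U\ge c\mu$ and Lemma 9. ∎

## Appendix C. SQ Bounds on Width

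*Proof of Theorem 3.* Call $S$ *visible* if some initial noiseless response has magnitude greater than $\tau$. As in [1], two invisible targets both admit the all-zero transcript forever. A successful layer therefore makes all but at most one target visible, and in particular at least half of them.

For each visible $S$, some neuron $z$ satisfies the hypothesis of Theorem 2 with $T=S\triangle\{i\}$ for some $i$. For parts (i) and (ii) respectively, set
$$\mathcal A_S=\{A:|A\cap S|\ge r,\ |A|\le\tau^{-2B-3}\},\qquad\delta_0=\sqrt\tau/(2L^3),$$
$$\mathcal A_S=\{A:|A\triangle S|\le L^{21}+1\},\qquad\delta_0=\tau^2/(2L^9).$$
Let $\Pi_S$ project onto the characters indexed by $\mathcal A_S$. In both cases $\|\Pi_Sz\|\ge2\delta_0$.

Suppose a subspace $V$ approximates the activities within $\delta\le\delta_0$, and let $P_V$ be its orthogonal projection. Then $\|\Pi_SP_Vz\|\ge\delta_0$. Since $\|z\|\le1$,
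$$\operatorname{tr}(\Pi_SP_V)=\|\Pi_SP_V\|_F^2\ge\delta_0^2.$$
The average of $\Pi_S$ over a uniform $S$ is diagonal in the character basis, so
$$\delta_0^2/2\le\dim V\cdot\max_A\Pr_S(A\in\mathcal A_S).$$

In case (i), a union bound over the $r$-subsets of $A$ bounds this probability by $(\tau^{-2B-3}k/D)^r$. In case (ii), it is at most $(D+1)^{L^{21}+1}/\binom Dk$. ∎

## Appendix D. Upper Bounds

### D.1 From One Neuron to a Layer

**Lemma 13.** Let $h$ be affine on $\{\pm1\}^{k-1}$, and suppose $\lambda=\mathbb E[\sigma'(h)\chi_{[k-1]}]$ satisfies $|\lambda|>2\tau$. Place one copy $h_T$ on each $(k-1)$-set $T\subseteq[D]$. The resulting layer identifies $S$ in one round.

*Proof.* The query $x_i\sigma'(h_T)$ depends only on the coordinates $T\cup\{i\}$. Its noiseless response is $\lambda$ if $S=T\cup\{i\}$, and zero otherwise. The noisy responses of magnitude greater than $\tau$ are therefore exactly those with $S=T\cup\{i\}$. ∎

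**Lemma 14.** Suppose the entries of $w\in\mathbb Z^{k'}$ are odd and occur in equal pairs. For $h=w\cdot x$,
$$\big|\mathbb E[\sigma'(h)\chi_{[k']}]\big|\ge\frac1{5\|w\|}.$$

*Proof.* The variable $h$ takes even values, and (2) at $\omega=\pi/2$ gives $\chi_{[k']}=\pm(-1)^{h/2}$. Since $h$ is distributed as the difference of two independent identically distributed variables, its largest atom is at zero. Chebyshev's inequality places mass at least $3/4$ on at most $2\|w\|+1\le3\|w\|$ even integers. So $\Pr(h=0)\ge1/(4\|w\|)$. The correlation has magnitude at least
$$\Pr(h=0)\Big(1-2\sum_{n\ge1}\operatorname{sech}^2(2n)\Big)\ge0.85\,\Pr(h=0).\qquad∎$$

### D.2 The Layer $\mathcal Z_1$

Choose an integer $g$ such that $k-1-g$ is even and $13\sqrt k\,\tau\le2^{-g}<52\sqrt k\,\tau$. Then $1\le g\le2L$. Set
$$h=k\sum_{j\le g}(1+x_j)+\sum_{g<j<k}x_j.$$
Its parameters are at most $k^2\le1/\tau$.

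Outside the subcube $x_1=\dots=x_g=-1$ we have $h\ge k\ge2L$. There $\sigma'(h)\le4\tau^4$ and $1-\sigma(h)\le2\tau^4$. Applying Lemma 14 on the subcube gives
$$|\lambda|\ge\frac{2^{-g}}{5\sqrt k}-4\tau^4>2\tau.$$
Moreover,
$$\|\sigma(h)-1\|\le2\cdot2^{-g/2}+2\tau^4\le15k^{1/4}\sqrt\tau.$$
The constants thus approximate every activity of the layer in Lemma 13. This proves the first claim of Theorem 4.

### D.3 The Layer $\mathcal Z_2$

**Choice of weights.** Let $k'$ be the even member of $\{k-1,k\}$, and put
$$H=\left\lfloor\frac1{25\tau\sqrt k}\right\rfloor,\qquad\gamma=\frac{k^{1/4}}H.$$
Assumption 2 gives $\gamma<\pi/4$. Draw $k'/2$ independent copies of $y=1+2(a-a')$, where $a,a'$ are independent and uniform on $\{1,\dots,H\}$. Use each $|y|$ twice as a weight, and set $h=w\cdot x$.

Every outcome has $\|w\|\le2H\sqrt k\le2/(25\tau)$. By Lemma 14, the top coefficient of $\sigma'(h)$ has magnitude at least $2.5\tau$.

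We have
$$\mathbb E\cos(2\omega y)=\cos(2\omega)\left(\frac{\sin2H\omega}{H\sin2\omega}\right)^2.$$
This is nonnegative on $[0,\pi/4]$. It is at least $-k^{-1/2}$ on $[\pi/4,\pi/2-\gamma]$, where $\sin2\omega\ge\gamma$. Hence $\mathbb E\,d(\omega)^2\le(k+\sqrt k)/2$ on $[0,\pi/2-\gamma]$.

For each $\omega$, the quantity $d(\omega)^2$ is a sum of $k'/2$ independent variables in $[0,2]$. It is also $2kH$-Lipschitz in $\omega$. Hoeffding's inequality and a union bound over $O(kH)=\tau^{-O(1)}$ grid points give an outcome with
$$d(\omega)^2\le k/2+C\sqrt{kL}\qquad(0\le\omega\le\pi/2-\gamma).$$
Fix such an outcome.

**Low-degree approximation.** Write $f^{>\ell}$ for the part of $f$ of degree above $\ell$, and take $\ell=k/2+C'\sqrt{kL}$ with $C'$ sufficiently large. By (2) and Hoeffding's inequality, $\|e_\omega^{>\ell}\|\le\tau^6$ on $[0,\pi/2-\gamma]$. Also $\|\sin\omega h\|\le\omega\|w\|\le\omega/\tau$. Taking the geometric mean of the two bounds,
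$$\|(\sin\omega h)^{>\ell}\|\le\sqrt\omega\,\tau^{5/2}\qquad(0\le\omega\le\pi/2-\gamma).\tag{9}$$

Because $h$ takes even values, $\sin\omega h$ is odd and $\pi$-periodic in $\omega$. Folding (1) gives
$$\sigma(h)=\int_0^{\pi/2}\bar s(\omega)\sin(\omega h)\,d\omega,\qquad\bar s(\omega)=\sum_{n\ge0}\big[s(n\pi+\omega)-s((n+1)\pi-\omega)\big].$$
The series alternates with decreasing terms, so $0\le\bar s\le s$. On $[\pi/4,\pi/2]$, the mean value theorem gives $\bar s(\omega)\le C(\pi/2-\omega)$. Together with (9), this yields
$$\|\sigma(h)^{>\ell}\|\le\tau^{5/2}\int_0^{\pi/2}\sqrt\omega\,s(\omega)\,d\omega+C\gamma^2\le Ck^{3/2}\tau^2.$$

**Assembling the layer.** If $k'=k$, fix $x_k=1$, which turns the last weight into a bias. This restriction replaces $\hat f(A)$ by $\hat f(A)+\hat f(A\cup\{k\})$. If $f$ is even or odd, at most one of the two terms is nonzero. The restriction therefore preserves the top coefficient of the even function $\sigma'(h)$. It does not increase the weight of the odd function $\sigma(h)$ above degree $\ell$.

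In either case we have a neuron on $k-1$ coordinates to which Lemma 13 applies. Every activity of the resulting layer lies within $Ck^{3/2}\tau^2$ of the polynomials of degree at most $\ell$. That space has dimension at most $(D+1)^\ell$, which completes the proof of Theorem 4. ∎
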